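# A Prediction Dichotomy for Acyclic Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

An *acyclic conjunctive query* can be evaluated in polynomial time, yet Hirata has exhibited a database of arity three over which such queries are not polynomial-time predictable under cryptographic assumptions. In this paper, we ask which databases are hard. For a *simple instance*, we isolate a decidable pattern, called a *switch*, which makes prediction as hard as predicting DNF formulas. We show that it is the only obstacle for databases that count modulo at most one prime: without a switch, every acyclic query is equivalent to a system of polynomial equations of bounded degree. This classifies all databases with at most three constants, all conservative databases and all vertex-coloured undirected graphs. For an *extended instance* with unary descriptions, we classify all databases. We also show that Hirata's hardness result holds for one binary predicate on three constants and Berge-acyclic queries.

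*Key words:* acyclic conjunctive query, inductive logic programming, prediction, dichotomy, polynomial equation

## 1 Introduction

Learning a nonrecursive clause over a known database is a basic problem of inductive logic programming [4]. In database terms, such a clause is a *conjunctive query*. The *acyclic* queries are natural candidates for efficient learning, since Yannakakis [19] has shown how to evaluate them in polynomial time.

Hirata [10] has shown that they are nevertheless hard to predict. His main theorem gives one database of arity three for which prediction is cryptographically hard, both from a simple and from an extended instance. For arity two he obtains DNF-hardness, with databases that grow with the formula, and he leaves the stronger notions of acyclicity open. Cohen [5] and ten Cate *et al.* [16] have proved hardness results for path queries, but their examples contain databases of unbounded size.

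For *unrestricted* conjunctive queries over a fixed database, the picture is complete. Idziak *et al.* [11] have given a learning algorithm when the database has *few subpowers*, and Chen and Valeriote [3] have proved cryptographic hardness otherwise. This classification does not carry over to acyclic queries, as we show in Section 6. We know of no earlier classification for acyclic queries.

In this paper, we replace the single hard database of [10] by a criterion. For a *simple instance*, we attach to each database a set of primes and define a pattern called a switch. A switch always implies DNF-hardness. Our main theorem states that a database with no switch and at most one prime admits polynomial-time prediction (Theorem 9). The condition on primes is automatic for three large classes of databases (Theorem 21). For these classes, acyclic queries are therefore predictable exactly when there is no switch, unless DNF is predictable. Databases with no switch and several primes remain unclassified.

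For an *extended instance* with unary descriptions, which is the form used in the reductions of [10], we obtain a dichotomy for all databases (Theorem 23). We also lower the arity in Hirata's theorem from three to two, under his own assumptions (Theorem 8).

The proofs in [3,11] use polymorphisms, which do not distinguish acyclic from cyclic queries, so we argue directly from the absence of a switch. Several ideas have earlier models. Lemma 15(1) is an analogue of the tolerance intersection property [6]. Section 4.3 imitates the transposition of intervals in modular lattices. Lemma 20 is modelled on the theorem of Kearnes and Szendrei on critical relations [12]. The passage from $p$-groups to polynomials follows [1,8], and learning by linear spans goes back to [9].

## 2 Preliminaries

A *database* $B$ is a finite set of ground atoms, and $D\neq\emptyset$ is its set of constants. It is a *$j$-database* if its predicates have arity at most $j$. A *conjunctive query* is a nonrecursive function-free definite clause without constants. Variables range over $D$. Head variables may be repeated and need not occur in the body. An *answer* is a tuple of head values that extends to an assignment making the body true in $B$.

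A query is *acyclic* if its body has a *join tree*, that is, a tree on its atoms in which the atoms containing any given variable form a subtree. This is equivalent to the definition by GYO-reduction [2].

A *sort* is $D$, the one-point set of the empty tuple, or the answer set of a query whose body is one atom and whose head lists distinct variables of that atom. There are finitely many sorts. Let $K$ be the size of the largest.

**Definition 1** A *network* is a finite tree with a sort at each node. Each edge requires the tuple at one end to be the projection of the tuple at the other end to a given list of distinct coordinates. Some nodes may be *pinned* to fixed values. A *solution* assigns to each node an element of its sort and meets all these requirements.

**Lemma 2**

1. *The answers to an acyclic query are the projection of the solutions of a network to distinct leaves of sort $D$.*
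2. *The projection of the solutions of a network to a list of nodes is expressed by an acyclic query of linear size, with the pinned values supplied as further head arguments.*

**PROOF.** (1) In a join tree, give each atom the sort of its satisfying assignments, and put a node for the shared variables on each edge. For each head position, attach a leaf to a node containing its variable. A variable absent from the body first receives a node of sort $D$, attached through a one-point node.

(2) Write the atom of each node with new variables, and identify variables as the edges prescribe. The network is a join tree for these atoms together with some variable sets of size at most one. Such sets do not affect acyclicity. □

A relation is *definable* if it is a projection of the solution set of a network. Definable relations are closed under existential quantification, substitution of values, and conjunction of two relations *sharing at most one variable*. In particular, compositions, converses and transitive closures $P^+$ of definable binary relations are definable. We compose from left to right, and $AP$ is the image of a set $A$ under $P$.

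We also call $X/\omega$ a *definable set* when $X$ and the equivalence $\omega$ are definable. A relation on such quotients is definable if its preimage is. The same closure properties hold.

A *family* is a definable relation some of whose variables, the *ports*, are regarded as parameters. Its *members* $P_y$ are obtained by giving values $y$ to the ports. When we combine families, we keep their ports disjoint.

**Definition 3** A *switch* consists of definable sets $A,A'$ and two members $P_0,P_1$ of one family of binary relations such that, for all $n\ge1$ and $e\in\{0,1\}^n$,
$$AP_{e_1}\cdots P_{e_n}\cap A'\neq\emptyset\iff e_1\vee\cdots\vee e_n=1 .$$

A switch on a quotient gives a switch on a sort by taking preimages.

**Definition 4** A *motion* of a definable set $Y$ is a permutation of $Y$ that belongs to a family of binary relations on $Y$ which also contains the identity. A prime $p$ is a *prime of $B$* if some motion has order $p$.

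**Example 5** Let $D=\{0,1\}$, and let $r(y,s,s')$ hold when $y=1$ or $s=s'$. With $y$ as the port, $A=\{0\}$ and $A'=\{1\}$, this is a switch. If instead $B$ is the addition table of $\mathbb Z_p$, then the translations are motions, and $p$ is a prime of $B$.

Both notions are decidable. The pairs of members of one family are generated from pairs of singletons and doubled edge relations by componentwise composition, converse, restriction and projection. Only unary and binary relations on sorts occur, so this closure is finite. The condition in Definition 3 is an equality of regular languages.

## 3 Models of Learnability

Let $\mathsf{ACQ}[B]$ denote the acyclic queries over a fixed database $B$. From a *simple instance*, an example is a tuple $e\in D^n$, and it is positive if it is an answer.

From an *extended instance*, an example is a pair $(e,\Delta)$, where the *description* $\Delta$ is a set of ground atoms. It is positive if $e$ is an answer over $B\cup\Delta$. Descriptions are *unary* if they consist of atoms $u_i(a)$, where $a\in D$ and the predicates $u_1,\dots,u_n$ do not occur in $B$.

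A class is *predictable* if an algorithm, given labelled examples from any distribution, outputs with probability at least $1-\delta$ a polynomial-time hypothesis of error at most $\varepsilon$. Its running time must be polynomial in $1/\varepsilon$, $1/\delta$, $n$ and the size of the target. Hardness is transferred by *prediction-preserving reductions* [15]. These consist of a polynomial-time instance mapping and a concept mapping of polynomial size that together preserve labels.

**Theorem 6** *The following statements hold:*

1. **(Kearns & Valiant [13]; see [10, Theorem 10])** *Read-once Boolean formulas are not predictable, assuming that inverting RSA, recognizing quadratic residues or factoring Blum integers is intractable.*
2. **(Daniely & Vardi [7])** *DNF is not predictable if Goldreich's local pseudorandom generators achieve every polynomial stretch, for suitable predicates.*
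3. **(Vardi [18])** *DNF is not predictable if, for some rational $\beta\in(1/2,1)$, learning with errors in dimension $n$ has no $2^{O(n^\beta)}$-time distinguisher. Here the modulus is $n^2$ and the Gaussian width is a large constant times $\sqrt n$.*
4. **(Valiant [17])** *For each fixed $k$, $k$-CNF is predictable.*

A *polynomial* on $D^n$ means a polynomial over $\mathbb F_p$ in the indicator functions $[e_i=a]$.

**Lemma 7 (cf. [9])** *For fixed $p$ and $d$, the sets of common zeros of polynomials of degree at most $d$ are predictable.*

**PROOF.** Let $\phi(e)$ list the values of all monomials of degree at most $d$. Predict that $e$ is positive if $\phi(e)$ lies in the span of the vectors of the earlier positive examples. This never errs on a negative example, and each mistake raises the dimension. Hence there are at most $(n|D|+1)^d$ mistakes, which implies predictability [14]. □

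## 4 Prediction of Acyclic Conjunctive Queries from a Simple Instance

We first strengthen Hirata's theorem directly.

**Theorem 8** *Let $B=\{ne(a,b)\mid a,b\in\{0,1,2\},\ a\ne b\}$. Under the assumptions of Theorem 6(1), $\mathsf{ACQ}[B]$ is not predictable from a simple or an extended instance. This holds even for queries whose body is a tree, which are Berge-acyclic.*

**PROOF.** Consider a rooted tree-shaped body with values given to its head variables, and let $S\neq\emptyset$ be the set of possible values of the root. A new root adjacent to the old one has the set $N(S)$, which is $D\setminus S$ if $|S|=1$ and $D$ otherwise. Identifying two roots intersects their sets. An edge to a head variable with value $c$ removes $c$. So we can form $f(S)=N(S)\setminus\{2\}$ and $g(S)=N(S)\setminus\{1\}$.

Represent false by $\{0\}$ and true by $\{0,1\}$. Conjunction is intersection. The set $N(f(S))\cap N(g(S'))$ is $\{0\}$ if both arguments are false, and has at least two elements otherwise. Applying $f$ twice to it gives the disjunction. A literal is represented by $f(\{x\})$, where $x=2$ if it is true and $x=1$ otherwise.

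Push the negations of a read-once formula to its leaves, build the corresponding tree, and remove $0$ at the root. The instance mapping lists the values for the $2n$ literals and $O(n)$ copies of each constant, so no head variable is used twice. The example is positive exactly when the formula is true. For an extended instance, use empty descriptions. □

Three constants are necessary. Over a 2-database with two constants, every query defines a 2-CNF formula, by resolution.

The following is our main theorem.

**Theorem 9** *Let $B$ be a database and $p$ a prime.*

1. *If $B$ has a switch and $\mathsf{ACQ}[B]$ is predictable from a simple instance, then so is DNF.*
2. *If $B$ has no switch and no prime other than $p$, then there is a constant $d$ such that the answer set of every acyclic query is the set of common zeros of polynomials of degree at most $d$. Hence $\mathsf{ACQ}[B]$ is predictable from a simple instance.*

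**PROOF of (1).** By complementation and padding, it suffices to reduce CNF formulas with $n$ variables and at most $n$ nonempty clauses. For each literal, the instance mapping lists $n$ copies of the port values of $P_1$ if the literal is true, and of $P_0$ otherwise. It then lists enough copies of each constant to supply the pins.

Express each clause by a chain as in Definition 3, and take the conjunction of these disjoint chains. Lemma 2 gives an acyclic query of polynomial size. Unused head positions receive new variables. □

The proof of (2) occupies Sections 4.1–4.5. **Throughout them, $B$ has no switch.**

### 4.1 Movable pairs

**Lemma 10** *Let $P_0,P_1$ be members of a family of binary relations on a definable set $Y$.*

1. *If both contain $(a,a)$ and $(b,b)$, and $(a,b)\in P_1^+$, then $(a,b)\in P_0^+$.*
2. *If $P_0$ is the identity and every element has an image under $P_1$, then $P_1$ is a permutation.*

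**PROOF.** (1) Otherwise choose $m$ with $(a,b)\in P_1^m$. Then $P_0^m,P_1^m,\{a\},\{b\}$ is a switch.

(2) Choose $m$ with $P_1^m$ idempotent. A pair $(a,b)\in P_1^m$ with $a\neq b$ gives the same switch. So $P_1^m$ is the identity, and $P_1$ is a permutation. □

A pair of elements of $Y$ is *movable* if it lies in a member of a family of binary relations on $Y$ that contains the identity. Taking converses shows that this notion is symmetric.

**Lemma 11** *Let $(a,b)$ be movable, and let $U$ be a family of subsets of $Y$. If some member contains both $a$ and $b$, then every member contains both or neither.*

**PROOF.** Restrict everything to the given member, so that $Y$ itself is a member. Factor by a maximal definable equivalence for which all members are unions of classes. It suffices to show that now $a=b$.

Suppose not. Start from the port values that give the identity, and quantify the ports one at a time. At some point the relation ceases to be the identity. This gives a family $Q_x$ with *one* port, a value $o$ for which $Q_o$ is the identity, and a pair $(c,c')\in Q_{x_1}$ with $c\ne c'$.

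List all pairs $(s_j,y_j)$, $1\le j\le m$, with $s_j\in U_{y_j}$, and put
$$Z_0=\{x\mid \{s_j\}Q_x\cap U_{y_j}\ne\emptyset\text{ for all }j\}.$$
Regarding the $s_j$ and $y_j$ as ports makes $Z_0$ a member of a family. Another member $Z_1$ is obtained by taking every $s_j=c$ and every $U_{y_j}=Y$. Both contain $o$, and $x_1\in Z_1$.

Put $Q_Z=\bigcup_{x\in Z}Q_x$. Lemma 10(1), applied to $Q_{Z_0}$ and $Q_{Z_1}$, gives $(c,c')\in Q_{Z_0}^+$. For $x\in Z_0$, every element has an image under $Q_x$, because $Y$ is a member. By Lemma 10(2), $Q_x$ is a permutation, and it preserves every member of $U$. So $Q_{Z_0}^+$ is the orbit equivalence of a group that preserves all members. It is definable and is not the identity, contrary to maximality. □

A *cover* of a definable set $X$ is a family of subsets with union $X$.

**Lemma 12** *Let $H$ be a definable reflexive symmetric relation on $X$, and let $U$ be a cover of $X$. If two elements of $U_y$ are joined by an $H$-path, then they are joined by an $H$-path inside $U_y$.*

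**PROOF.** Let $Y$ be the set of components of $H$ restricted to $U_y$. If the claim fails, choose $a,b\in U_y$ in different components at the least possible $H$-distance $r$. Then $r\ge2$.

Relate two components if they are joined by an $H$-walk of length $r$ whose $j$-th inner vertex lies in $U_{y_j}$. This is a family on $Y$. It gives the identity when all $y_j=y$, and some member relates $[a]$ to $[b]$. So this pair is movable.

Now consider the family of sets of components met by the $H$-balls of radius $r-1$. One member contains both $[a]$ and $[b]$, whereas the member centred at $a$ contains only $[a]$. This contradicts Lemma 11. □

### 4.2 Covers

For a cover $V$, let $H_V$ be the relation of lying in a common member, and let $\theta_V=H_V^+$. If $V$ has one port, both are definable. With several ports the obvious definition of $H_V$ is cyclic, and the next three lemmas overcome this difficulty. We order equivalences by inclusion. We write $\wedge$ for their intersection and $\vee$ for the equivalence generated by their union.

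We use the following notation $(*)$. Let $V$ have ports $(y,x)$, where $x$ is a single port.

- $U$ is the cover with members $U_y=\bigcup_xV_{y,x}$.
- $H_y$ and $\omega_y$ are the relations $H$ and $\theta$ of the one-port cover $(V_{y,x})_x$ of $U_y$. They form families.
- $\lambda$ is the definable equivalence $\theta$ of the one-port cover $(\bigcup_yV_{y,x})_x$.
- $Z$ is a class of $\lambda$, and $C$ is the cover of $Z$ by the *pieces* $C_y=U_y\cap Z$.

Note that $\theta_V\le\theta_U\wedge\lambda$, and that $C$ has one port fewer than $V$.

**Lemma 13**

1. *If two members of a family of subsets of $C_y$ meet a common $\omega_y$-class, then they meet the same $\omega_y$-classes. In particular, a nonempty set $C_y\cap C_{y'}\cap C_{y''}$ meets every $\omega_y$-class of $C_y$.*
2. *The equivalences $\omega_y$ and $\omega_{y'}$ agree on $C_y\cap C_{y'}$. Related elements of this set are connected through sets $V_{y,x}\cap V_{y',x'}$.*

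**PROOF.** (1) Let $L_{y',y''}$ relate $s$ to $s'$ if $s\in V_{y',x}$ and $s'\in V_{y'',x}$ for some $x$. Compose $K$ such relations and pass to $C_y/\omega_y$. The result is the identity when all parameters equal $y$. Since $Z$ is a $\lambda$-class, every pair lies in some member. So all pairs are movable, and Lemma 11 applies. For the last assertion, $C_y$ itself is one of the triple intersections.

(2) Consider the family, with ports $y'$ and $s$, of the intersections of $C_y$ with the $\omega_{y'}$-class of $s$. It includes every $\omega_y$-class of $C_y$. By (1), each member meets at most one such class. Symmetry gives the agreement.

Apply Lemma 12 to $H_y$ and the cover $(U_y\cap U_{y''})_{y''}$ of $U_y$. It joins two related elements by an $H_y$-path inside $C_y\cap C_{y'}$. The ends of an edge of this path lie in some $V_{y,x}$ and are $\omega_{y'}$-related. Apply Lemma 12 to $H_{y'}$ and the restriction of $V$ to $U_{y'}$. It joins them by an $H_{y'}$-path inside $V_{y,x}$. □

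A *cocycle* of a cover $T$ assigns an element $k(z,z')$ of a group to each pair of port values whose members meet. It must satisfy $k(z,z')k(z',z'')=k(z,z'')$ whenever the three members have a common element. It is *trivial* if $k(z,z')=h(z)^{-1}h(z')$ for some function $h$.

**Lemma 14**

1. *Every cocycle of a cover is trivial.*
2. *In $(*)$, there is a function $\psi$ on $Z$ whose level sets on each piece $C_y$ are exactly its $\omega_y$-classes.*

**PROOF.** *Statement (1) for $C$ implies (2).* By Lemma 13, overlapping pieces determine bijections between their sets of classes, and these are consistent on triple overlaps. Number the classes of each piece from $1$. The bijections, extended by the identity, become a cocycle with values in the symmetric group $S_K$. Its triviality lets us renumber the classes so that the numbers agree on overlaps. These numbers define $\psi$.

We prove (1) by induction on the number of ports. With no port it is immediate.

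*One port.* Form the bipartite graph joining $s$ to $x$ when $s\in V_x$. Choose a neighbour $x(s)$ of each $s$, and label each edge by $f(s,x)=k(x(s),x)$. Then $f(s,x)^{-1}f(s,x')=k(x,x')$. So the labels, inverted on edges traversed backwards, multiply to $1$ around each 4-cycle. It suffices to find $h$ with $f(s,x)=h(s)^{-1}h(x)$.

In each component, define $h$ by induction on the distance from a vertex $o$. Let $v$ have distance $r\ge2$. We must check that any two neighbours $a,b$ of $v$ at distance $r-1$ prescribe the same value $h(v)$.

Let $Q_z$ relate two neighbours of $v$ if they have a common neighbour reached from $z$ by a walk of length $r-2$. Here $z$ ranges over the side of $o$. Taking $z=v$ or a neighbour of $v$, according to parity, makes $Q_z$ relate all pairs. By Lemma 10(1), $(a,b)\in Q_o^+$. Consecutive elements of the resulting chain have distance $r-1$ and a common neighbour at distance $r-2$. By the 4-cycle condition, they prescribe the same value.

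*Several ports.* Each member of $V$ lies in one $\lambda$-class, so we may work inside $Z$. By induction, $\psi$ exists. Apply the one-port case for each $y$, and replace $k(z,z')$ by $h(z)k(z,z')h(z')^{-1}$. We may then assume that $k((y,x),(y,x'))=1$.

For $s\in V_{y,x}\cap V_{y',x'}$, the value $k((y,x),(y',x'))$ now depends only on $y,y'$ and $s$. By Lemma 13(2), it depends only on $y,y'$ and $t=\psi(s)$. Call it $k_t(y,y')$, and put $k_t(y,y')=1$ if $t\notin\psi(C_y)$. By Lemma 13(1), each $k_t$ is a cocycle of $C$. So $k_t(y,y')=h_t(y)^{-1}h_t(y')$. Put $h(y,x)=h_t(y)$, where $t$ is the value of $\psi$ on $V_{y,x}$. □

**Lemma 15** *Let $V$ and $T$ be covers of $X$.*

1. *$\theta_{V\cap T}=\theta_V\wedge\theta_T$, where $V\cap T$ is the cover by pairwise intersections.*
2. *In $(*)$, if $a\in T_z$ and $(a,b)\in\theta_U\wedge\lambda\wedge\theta_T$, then $T_z$ meets the $\theta_V$-class of $b$.*
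3. *Split the ports of $V$ into any two lists $(y,x)$. Two $\theta_V$-related elements of $\bigcup_xV_{y,x}$ are connected through members $V_{y,x}$ with this same $y$.*

**PROOF.** Suppose that consecutive sets in a sequence $M_j=C_{y_j}\cap T_{z_j}$ meet. Lemma 13(1), applied to the family $(M_j\cap C_{y'}\cap T_{z'})_{y',z'}$ and likewise for $M_{j+1}$, gives
$$\psi(M_j)=\psi(M_j\cap M_{j+1})=\psi(M_{j+1}).\tag{A}$$
So we can pass along the sequence through points with any prescribed value in $\psi(M_1)$. Consecutive points are then $\omega_{y_j}$-related.

(1) The inclusion $\le$ is clear. For the converse, use induction on the total number of ports, and let $(a,b)\in\theta_V\wedge\theta_T$. A cover with no port is trivial to handle.

Suppose both covers have one port. Lemma 12 joins $a$ to $b$ by an $H_V$-path inside their $\theta_T$-class. It then joins the ends of each edge by an $H_T$-path inside a member of $V$, as required.

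Otherwise we may assume that $V$ has at least two ports. Let $Z$ contain $a$ and $b$. By induction for $T$ and the cover by $\lambda$-classes, $a$ and $b$ are connected through sets $T_z\cap Z$. By induction on $Z$, they are connected through sets $M_j$. Since $\psi(a)=\psi(b)$, (A) lets us take consecutive points that are $\omega_{y_j}$-related and lie in $T_{z_j}$. Lemma 12 joins them by an $H_{y_j}$-path inside $T_{z_j}$.

(2) By (1), a sequence of sets $M_j$ leads from $a$ to $b$. We may start it with $M_1\subseteq T_z$. Follow it backwards from $b$ with constant $\psi$.

(3) Use induction on the length of $x$, the empty case being trivial. Write $x=(x',x'')$, and use $(*)$ with the single port $x''$. By induction, the two elements are connected through sets $U_{y,x'}$ with $y$ fixed. They are $\lambda$-related, so (1), applied on $\bigcup_xV_{y,x}$, connects them through pieces $C_{y,x'}$. They have the same value of $\psi$, and (A) completes the proof. □

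### 4.3 Steps

Let $\Theta(X)$ be the set of all $\theta_V$ for covers $V$ of $X$. It contains the definable equivalences, and it is closed under $\wedge$ by Lemma 15(1). Unless they are defined otherwise, equivalences below belong to $\Theta(X)$.

Let $\lambda$ be definable. Saturating the members of a cover by $\lambda$ shows that $\beta\vee\lambda\in\Theta(X)$. Applying Lemma 15(1) to this saturated cover gives
$$\kappa\wedge(\beta\vee\lambda)=(\kappa\wedge\beta)\vee\lambda\qquad\text{for }\kappa\ge\lambda.\tag{B}$$
If $\pi:X\to X'$ is a definable surjection with kernel $\lambda$, then taking preimages identifies $\Theta(X')$ with the part of $\Theta(X)$ above $\lambda$. The *image* of $\beta$ is the equivalence corresponding to $\beta\vee\lambda$.

A *step* $\alpha\prec\gamma$ is a pair $\alpha<\gamma$ with no element of $\Theta(X)$ strictly between. We then call $\alpha$ a *lower neighbour* of $\gamma$.

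**Lemma 16** *Let $\alpha\prec\gamma$.*

1. *There is a cover $S$ with $\theta_S=\gamma$ such that the restrictions of $\alpha$ to its members form a family. We call these members* charts.
2. *For a cover $T$, let $\hat T$ have as members the $\alpha$-saturations inside $S_z$ of the sets $T_u\cap S_z$. If $\theta_T\wedge\gamma\not\le\alpha$, then $\theta_{\hat T}=\gamma$.*
3. *If $\delta\le\beta\le\gamma$ and $\delta\not\le\alpha$, then $\beta=(\beta\wedge\alpha)\vee\delta$. In particular, $\alpha\wedge\beta\prec\beta$ whenever $\beta\le\gamma$ and $\beta\not\le\alpha$.*

**PROOF.** (1) Let $\alpha=\theta_V$, and let $V^k$ be $V$ with all ports after the $k$-th quantified. Take the least $k$ with $\gamma\not\le\theta_{V^k}$. Then $k\geq1$ and $\gamma\wedge\theta_{V^k}=\alpha$. Let $S$ be the intersection of $V^{k-1}$ with a cover giving $\gamma$. Then $\theta_S=\gamma$. By Lemma 15(3), on each member of $S$ the equivalence $\alpha$ coincides with the relation $\omega_y$ of $V^k$.

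(2) By Lemma 15(1), $\theta_{T\cap S}=\theta_T\wedge\gamma$, and $\alpha$ is generated by its pairs that lie in a chart. Hence $\theta_{\hat T}=\alpha\vee(\theta_T\wedge\gamma)$. This lies strictly above $\alpha$ and below $\gamma$, so it equals $\gamma$.

(3) Let $\beta=\theta_R$ and $\delta=\theta_T$. By (2) and Lemma 15(1), $\beta$ is generated by pairs $s,s'$ that lie both in some $R_y$ and in a member of $\widehat{R\cap T}$, built in some chart $S_z$.

Cover the definable set $S_z/\alpha$ by the images of the sets $R_{y'}\cap T_x\cap S_z$. The classes of $s$ and $s'$ lie in a common member, and each lies in a member with $y'=y$. By Lemma 15(3), they are connected through members with $y'=y$. This gives a chain inside $R_y$ whose consecutive elements are related by $\delta$ or by $\beta\wedge\alpha$. □

A step $\alpha\prec\gamma$ is *full* if the following holds for every cover $T$ with $\theta_T\wedge\gamma\not\le\alpha$: a member of $T$ that meets a $\gamma$-class meets all the $\alpha$-classes in it. By Lemma 16(2), it suffices to check covers with $\theta_T=\gamma$.

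Two steps are *linked* in either of two cases:

- one is the preimage of the other under a definable surjection;
- they are $\alpha\prec\gamma$ and $\alpha\wedge\beta\prec\beta$, where $\beta\le\gamma$ and $\beta\not\le\alpha$.

**Lemma 17** *If one of two linked steps is full, then so is the other. In the second case, each $\beta$-class then meets all the $\alpha$-classes of its $\gamma$-class.*

**PROOF.** The first case follows by taking images and preimages of covers. In the second case, if $\alpha\prec\gamma$ is full, both claims follow by applying its fullness to covers with $\theta_T=\beta$.

Suppose that $\alpha\wedge\beta\prec\beta$ is full, and let $\beta=\theta_R$. Let $s\,\alpha\,t\,\beta\,t'$, where $s,t\in S_z$ and $s\in R_y$. The member of $\hat R$ built from $R_y\cap S_z$ contains $t$. Since $\theta_{\hat R}=\gamma$, fullness shows that it meets the $\alpha$-class of $t'$. Hence $s\,\beta\,s'\,\alpha\,t'$ for some $s'$.

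As $\alpha$ is generated by such pairs $(s,t)$, we get $\alpha\beta\subseteq\beta\alpha$. Thus $\gamma=\alpha\vee\beta=\beta\alpha$, which is the last assertion. Finally, let $\theta_T=\gamma$. A member of $T$ containing $a$ meets all the $(\alpha\wedge\beta)$-classes of $[a]_\beta$, and hence all the $\alpha$-classes of $[a]_\gamma$. □

Call $(\alpha,\gamma)$ *split* if $\alpha$ is the meet of $\gamma$ and some lower neighbours of $\gamma$.

**Lemma 18** *Split pairs are preserved by componentwise meets, and by preimages and images under definable surjections.*

**PROOF.** Meets are handled by Lemma 16(3), and preimages are immediate. For images, let $\lambda$ be the kernel. Write $\alpha=\gamma\wedge\bigwedge_j\varepsilon_j$ with $\varepsilon_j\prec\gamma$, and put $\alpha_J=\gamma\wedge\bigwedge_{j\in J}\varepsilon_j$. Let $\mu$ be the meet of $\gamma\vee\lambda$ and all its lower neighbours above $\alpha\vee\lambda$.

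Suppose that $\mu\neq\alpha\vee\lambda$, and choose $J$ minimal with $\mu\not\le\alpha_J\vee\lambda$. Then $J\ne\emptyset$. For $j\in J$, put $\sigma_j=\alpha_{J\setminus j}\vee\lambda\ge\mu$. We have $\alpha_{J\setminus j}\not\le\varepsilon_j$, so $\alpha_J\prec\alpha_{J\setminus j}$. By (B), $\alpha_J\vee\lambda\prec\sigma_j$. The meet of two of the $\sigma_j$ still lies above $\mu$, so they all equal one equivalence $\sigma$.

For $j\in J'\subseteq J$, Lemma 16(3) gives $\alpha_{J'\setminus j}=\alpha_{J'}\vee\alpha_{J\setminus j}$. Removing the indices one at a time yields $\sigma\ge\alpha_\emptyset=\gamma$. So $\alpha_J\vee\lambda$ is a lower neighbour of $\gamma\vee\lambda$. It therefore lies above $\mu$, a contradiction. □

### 4.4 Polynomials

Let $W\neq\emptyset$ be the solution set of a network, and let $X_v$ be its projection to a node $v$. Let $I$ be a set of leaves of sort $D$, and let $c\notin I$ be a node. The sets
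$$V_b=\{w_c\mid w\in W,\ w_I=b\}\tag{C}$$
form a cover of $X_c$.

The *degree* of a function on $W$ is the least degree of a polynomial in $w_I$ that agrees with it on $W$. An equivalence on $X_v$ has degree at most $d$ if the indicator function of each of its classes does.

**Lemma 19** *If $B$ has no prime other than $p$, then the degree of $\theta_V$ is bounded by a constant depending only on $B$ and $p$.*

**PROOF.** Root the network at $c$, and replace each sort by $X_v$. The edges become definable surjections. The cover $V$ is built upwards in *stages*. We start with the cover by singletons at each leaf in $I$, and the cover with no port at each other leaf. Each later stage takes an image, a preimage, or the intersection of two covers. By Lemma 15(1), the associated equivalences undergo an image, a preimage, or a meet.

For each $i\in I$, choose a maximal chain in $\Theta(X_i)$ from the total relation down to equality. Index it by $t=0,\dots,K$, repeating equality if necessary. Starting from the $t$-th terms, the same operations produce an equivalence $\theta^t$ at every stage. Here $\theta^0$ is total, and $\theta^K$ belongs to the original cover. We show that $\theta^t$ has degree at most a constant $d_t$ at every stage, with $d_0=0$.

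Fix $t\geq1$. At a given stage, write $\gamma=\theta^{t-1}$. Call a step $\varepsilon\prec\gamma$ *principal* if $\varepsilon\ge\theta^t$. By Lemma 18, $\theta^t$ is the meet of $\gamma$ and at most $K$ such equivalences $\varepsilon$. So it suffices to bound the degree of one of them.

*Reduction to full steps.* Write $V$ for the original cover at this stage. For each port $i$, let $\lambda_i$ be the equivalence obtained by quantifying all other ports. Its class is determined by $w_i$. The meet $\nu$ of all the $\lambda_i$ is a meet of at most $K$ of them. So if $\nu\wedge\gamma\le\varepsilon$, then $\varepsilon$ has degree at most $K+d_{t-1}$.

Otherwise define $V^k$ as in Lemma 16, and take the least $k$ with $\nu\wedge\gamma\wedge\theta_{V^k}\le\varepsilon$. Then $k\ge1$. Put $\beta=\nu\wedge\gamma\wedge\theta_{V^{k-1}}$. Suppose that $\theta_T=\beta$, $a\in T_z$ and $a\,\beta\,b$. Lemma 15(2), applied to $V^k$, gives $a'\in T_z$ with $a'\,\theta_{V^k}\,b$. Since also $a'\,\beta\,b$, we have $a'\,\varepsilon\,b$. Thus $\varepsilon\wedge\beta\prec\beta$ is full, and so is $\varepsilon\prec\gamma$.

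*Unfolding a full step.* To a full principal step at a non-leaf stage we assign *inputs*, which are principal steps at the preceding stages.

- At a preimage stage, the input is the corresponding step.
- At an image stage with map $\pi$, the input is $\pi^{-1}\varepsilon\wedge\gamma'\prec\gamma'$, where $\gamma'$ is $\theta^{t-1}$ at the preceding stage. It is reached by two links.
- At a meet stage, Lemma 18 lets us choose a minimal set of principal steps $\varepsilon_j\prec\gamma_j$ at the two preceding stages with $\kappa=\gamma\wedge\bigwedge_j\varepsilon_j\le\varepsilon$. These at most $K$ steps are the inputs. Put $\beta_j=\gamma\wedge\bigwedge_{l\ne j}\varepsilon_l$. Minimality and Lemma 16(3) give $\kappa=\beta_j\wedge\varepsilon_j=\beta_j\wedge\varepsilon\prec\beta_j$. This step is linked both to the $j$-th input and to $\varepsilon\prec\gamma$.

Repeat this down to the leaves, making a new copy for each occurrence of a step. We obtain a finite tree $\mathcal T$ whose vertices are steps and whose edges are links. By Lemma 17, all these steps are full.

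The *fibre* of a step $\alpha\prec\gamma$ at $w\in W$ is the set of $\alpha$-classes in the $\gamma$-class of $w$. By Lemma 17, each link gives, for each $w$, a bijection between its two fibres at $w$. Call a composition of such bijections and their inverses a *transport*.

For a non-leaf principal step, fix a class of $\gamma$, or of $\gamma'$ at an image stage. We call it the *base class*. On it the following holds:

(D) The classes of the inputs range over the whole product of their fibres. They determine the $\varepsilon$-class, and this function is a transport in each argument when the others are fixed.

At an image or preimage stage this is Lemma 17. At a meet stage, fixing all arguments except the $j$-th fixes a $\beta_j$-class, and we apply Lemma 17 to the two links of $\kappa\prec\beta_j$.

*A transport from a fibre to itself is a motion.* By fullness, a chart meets all the classes of its fibre. So each fibre is represented by the definable sets $S_z/\alpha$.

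For two linked steps, take charts containing $w$, pulling one back along the surjection if there is one. By Lemma 15(1) and fullness, their intersection meets all the classes of both fibres. Hence the bijection of the link is the relation "the two classes contain a common element of both charts". These relations form a family whose ports are those of the two charts. In the same way, two overlapping charts of one step give the identity of their fibre. Any two charts for one fibre are joined by a chain of overlapping charts.

Thus a transport from a fibre to itself is a member of a family on its initial set $S_z/\alpha$, with the intermediate charts as parameters. Now choose one solution $w$ whose value lies in $S_z$, and let every intermediate chart contain $w$. The resulting member composes the bijections at $w$ along a closed walk in the tree $\mathcal T$, so it is the identity. This proves the claim. By Cauchy's theorem, the transports from a fibre to itself form a $p$-group.

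*Coordinates.* Call a permutation of $\mathbb F_p^K$ *triangular* if its $r$-th coordinate has the form $z_r+f_r(z_1,\dots,z_{r-1})$. These permutations form a group of order $p^{1+p+\cdots+p^{K-1}}$, which is a Sylow $p$-subgroup of the symmetric group.

By Sylow's theorem, a fibre embeds in $\mathbb F_p^K$ so that its transports to itself are restrictions of triangular permutations. Carry this embedding to each reachable fibre along one chosen transport, and do so for each set of mutually reachable fibres. Then every transport is a restriction of a triangular permutation.

Each principal step of $\mathcal T$ now has a coordinate function $z:W\to\mathbb F_p^K$. If $z^1,\dots,z^m$ are those of its inputs, then (D) gives
$$z_r=\sum_{j=1}^m z^j_r+f\bigl(\text{base class},\ (z^j_s)_{j\le m,\ s<r}\bigr)$$
for some function $f$. Indeed, $z_r-\sum_jz_r^j$ is unchanged when one input changes while keeping its first $r-1$ coordinates, and the inputs range over a product.

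Expand this equation down to the leaves. Then $z_r$ is a sum of functions of single leaves and of terms $f$. Addition does not raise the degree, however large $\mathcal T$ is. So all the functions $z_r$ have degree at most $e_r$, where
$$e_0=0,\qquad e_r=1+d_{t-1}+K^2(p-1)e_{r-1}.$$
Finally, the $\varepsilon$-class is determined by the $\gamma$-class and $z$. Its degree is at most $d_{t-1}+K(p-1)e_K$. □

### 4.5 Minimal negative examples

**Lemma 20** *There is a constant $k$ with the following property. Let $R$ be the projection of $W$ to a set $J$ of more than $k$ leaves of sort $D$. Suppose that $b\notin R$, but that for each $i\in J$ some change of $b_i$ alone gives a tuple in $R$. Then, for some $c\in J$ and $I=J\setminus c$, the value $b_c$ is not $\theta_V$-related to the elements of $V_{b_I}$, where $V$ is the cover (C).*

**PROOF.** By splitting nodes with identity edges, assume that all nodes have at most three neighbours. If $J$ is large, some path has many nodes at which a side branch contains a leaf of $J$. Insert a *cut* node with two neighbours between consecutive such nodes. Choose a leaf $i_s\in J$ in the first side branch after cut $s$.

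For $s<t$, let $P^{s,t}_x$ be the binary relation defined between cuts $s$ and $t$, with $i_s$ set to $x$ and the other leaves of $J$ set as in $b$. Colour $(s,t)$ by this family and the value $b_{i_s}$. By Ramsey's theorem, for large $k$ there are five cuts all of whose pairs have one colour $(P,o)$.

Then $F=P_o$ satisfies $P_xF=P_x$. Put $Q_x=FP_x$, so that $Q_o=F$ is a two-sided identity for the $Q_x$. Let $A$ and $A'$ be the sets allowed, under $b$, by the parts before the first cut and after the fifth. Call a nonempty word $x_1\cdots x_n$ *accepted* if $AQ_{x_1}\cdots Q_{x_n}$ meets $A'$. Inserting the letter $o$ does not affect acceptance.

Let $c$ and $j$ be the leaves chosen after the second and fourth cuts. Replacing $(b_c,b_j)$ by $(x,x')$ gives a tuple in $R$ exactly when $xx'$ is accepted. So the letter $o$ is not accepted, but some letter is.

Call a set containing $o$ *active* if some word over it is accepted. We use the following observation.

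(E) Suppose that $x_1\cdots x_n$ is accepted, and each $x_l$ lies with $o$ in a member $Z_l$ of one family. Then every member $Z_0$ containing $o$ is active.

Indeed, otherwise $Q_{Z_0}^n$ and $Q_{Z_1}\cdots Q_{Z_n}$ form a switch with $A,A'$.

For a word $u$, put $N(u)=\{x\mid xu\text{ is accepted}\}$. Let $H$ relate two letters if both lie in $N(x')$ for some letter $x'$. We claim that the $H$-component of $o$ is not active. Otherwise let $r\ge1$ be the least radius of an active ball around $o$. If $r\ge2$, each of its letters lies with $o$ in a ball of radius $r-1$, and (E) contradicts minimality. So $r=1$.

Let $Z$ be the intersection of $N(u)$ over all accepted words $u$. It contains $o$. It is an intersection of finitely many of these sets, and their words can be padded to equal length. Hence $Z$ belongs to a family that also contains every $N(x')$. By (E), some word $u$ over $Z$ is accepted. Prefixing a letter of $Z$ preserves acceptance, so every power of $u$ is accepted. Then the relations of the words $o^{|u|}$ and $u$ form a switch. This proves the claim.

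The sets $N(x')$ are the members of $V$ in which port $j$ varies and the other ports are set as in $b$. The set $V_{b_I}=N(o)$ consists of the accepted letters. By the claim, $b_c=o$ is not connected to it through these members. Lemma 15(3) completes the proof. □

**PROOF of Theorem 9(2).** Represent the answer set by a network, using Lemma 2. If it is empty, use the polynomial $1$. Otherwise, for each non-answer $b$, we find a polynomial of bounded degree that vanishes on all answers but not at $b$.

Choose a minimal set $J$ of positions such that $b_J$ extends to no answer. If $|J|\le k$, use $\prod_{i\in J}[e_i=b_i]$.

Otherwise take $c$ and $I$ from Lemma 20. By minimality, $V_{b_I}$ is nonempty. Let $E$ be the $\theta_V$-class containing it. Lemma 19 gives a polynomial $f(e_I)$ of bounded degree that equals $[e_c\in E]$ on all answers. Since $b_I$ extends to an answer, $f(b_I)=1$, whereas $b_c\notin E$. So $f(e_I)-[e_c\in E]$ is the required polynomial. Predictability follows from Lemma 7. □

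### 4.6 Databases with at most one prime

A database is *conservative* if every nonempty subset of $D$ is the extension of a unary predicate. We need this only for subsets of size two.

**Theorem 21** *A database with no switch has at most one prime in each of the following cases:*

1. *It has at most three constants.*
2. *Every two-element subset of $D$ is definable.*
3. *It consists of one symmetric binary predicate and any unary predicates.*

**PROOF.** We first show that each prime $q$ of $B$ is the order of a motion on a quotient of a subset of $D$. Choose a motion $g$ of order $q$ on $Y=X/\omega$, where the set of tuples $X$ has as few nonconstant coordinates as possible. Fix one such coordinate. Let $V_a$ consist of the classes containing a tuple with value $a$ there.

The set $Y/\theta_V$ is in definable bijection with a quotient of a subset of $D$. By Lemma 10(2), $g$ induces a permutation of it. If this permutation is nontrivial, we are done.

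Otherwise each movable pair $(s,gs)$ is joined by an $H_V$-path. Its distance cannot be $r\ge2$, by Lemma 11 for balls of radius $r-1$. So it lies in a member of $V$, and Lemma 11 shows that $g$ preserves every $V_a$. Restricting to a suitable $V_a$ contradicts the choice of $X$.

(1) Only $2$ and $3$ can be primes. Suppose that $3$ is. Then a 3-cycle of $D=\mathbb Z_3$ is a motion, so all pairs are movable. Members of a family on $D$ are therefore equal or disjoint. No two-element set is definable, since it overlaps its image under the cycle. Hence the nonempty members of a family on $D$ are all singletons or all equal to $D$.

Take a nonempty definable relation on $D$ and a maximal set of coordinates on which it is unrestricted. Each other coordinate is a function of these. In each argument, this function is always constant or always a bijection $x\mapsto\pm x+c$. Changing another argument leaves such a bijection unchanged or changes it everywhere. Bijections of opposite signs agree somewhere, so the sign is fixed. Thus the relation is affine.

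It follows that all motions of $D$ are translations. As $D$ has no definable two-element subset or quotient, $2$ is not a prime.

(2) Let $gs\ne s$ in a quotient of a subset of $D$. The set $\{s,gs\}$ is definable, and it lies in one family with its image $\{gs,g^2s\}$. By Lemma 11, $g^2s=s$. So $q=2$.

(3) Let $[a]\neq[b]$ be a movable pair in a quotient of a subset of $D$. Let $P(s,s')$ be the witnessing family, with $P_0$ inducing the identity. The body of its query is a forest, apart from loops and repeated edges. The variables $s,s'$ are distinct. They lie in one tree, since $P_0$ is not a product of two sets. The path between them yields walks of equal length from $a$ to $a$ and from $a$ to $b$. Hence there is an even walk from $a$ to $b$.

Take the least $l\ge1$ such that both classes are reached from one vertex by walks of length $l$. By Lemma 11, every vertex that reaches $[a]$ in $l$ steps also reaches $[b]$ in $l$ steps. Starting at $a$ or at a neighbour of $a$, according to parity, we get a walk of length $2\lceil l/2\rceil$ between the classes. Thus $l=1$, and every neighbour of $a$ is adjacent to an element of $[b]$.

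Let $t$ follow $s$ on the path to $s'$. In a solution witnessing $(a,a)\in P_0$, the value of $t$ is adjacent to some $b'\in[b]$. On the $s$-side of the edge $st$, substitute a solution witnessing $(b',b')\in P_0$. This gives $(b',a)\in P_0$, a contradiction. So $B$ has no prime. □

**Corollary 22** *Suppose that DNF is not predictable. Let $B$ have at most one prime, or belong to one of the three classes in Theorem 21. Then $\mathsf{ACQ}[B]$ is predictable from a simple instance if and only if $B$ has no switch.*

## 5 Prediction of Acyclic Conjunctive Queries from an Extended Instance

With unary descriptions, an example can restrict a variable to any subset of $D$. This makes the classification easier, and no condition on primes is needed.

An *obstruction* is an unpinned network with a *list* $L_i\subseteq D$ at some leaves of sort $D$. No solution respects all the lists, but some solution does once any single list is replaced by $D$. Its *size* is the number of lists.

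**Theorem 23** *Let $B$ be any database, and consider extended instances with unary descriptions.*

1. *If the obstructions have bounded size, then $\mathsf{ACQ}[B]$ is predictable.*
2. *Otherwise, if $\mathsf{ACQ}[B]$ is predictable, then so is DNF.*

**PROOF.** (1) Translate the database atoms of the target into a network. Add a leaf for each head position and each atom $u_i(x)$. An example $(e,\Delta)$ gives these leaves the lists $\{e_j\}$ and $\{a\mid u_i(a)\in\Delta\}$. It is positive exactly when some solution respects all the lists.

If obstructions have size at most $k$, each negative example is refuted by at most $k$ lists. These are determined by at most $k|D|$ of the Boolean attributes "$e_j=a$" and "$u_i(a)\in\Delta$". So the target is a $k|D|$-CNF formula, and Theorem 6(4) applies.

(2) In a large obstruction, choose cuts and leaves as in Lemma 20. Colour two cuts by the pair $(F,G)$ of relations between them, where $F$ uses all the lists and $G$ replaces the list at the chosen leaf by $D$. Ramsey's theorem gives three cuts of one colour. Then $F\subseteq G$, $FF=F$ and $GF=G$. For the outer sets $A,A'$, the set $AF$ misses $A'$, while $AFG$ meets it.

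The part between the first and third cuts defines $P_0=F$ when one particular leaf has its list $L$. It defines $P_1=FG$ when that list is $D$. Since $P_0\subseteq P_1$ and $P_0P_1P_0=P_1$, a chain of these parts leads from $A$ to $A'$ exactly when some part is $P_1$.

Map a truth assignment to the following description. For each subset of $D$, it has a predicate with that extension. For each literal, it has a predicate with extension $D$ if the literal is true, and $L$ otherwise. Disjoint chains, one per clause, express a CNF formula by an acyclic query of linear size. □

The two kinds of instances give different boundaries. Over the addition table of $\mathbb Z_2$, all queries define affine sets, so they are predictable from a simple instance. Long parity equations give arbitrarily large obstructions, so Theorem 23(2) applies to an extended instance.

## 6 Acyclicity and Efficient Learnability

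We finally show that acyclicity changes which databases are learnable, unless DNF is predictable.

**Theorem 24** *There is a 2-database over which, from a simple instance, acyclic queries are predictable but unrestricted conjunctive queries are as hard to predict as DNF.*

**PROOF.** Let $G$ be the group of upper unitriangular $3\times3$ matrices over $\mathbb F_3$. The constants are the elements of $G$ and of $G^2$. The database consists of all atoms $l((g,h),g)$, $r((g,h),h)$ and $m((g,h),gh)$.

A satisfiable query uses each body variable only as an element or only as a pair. Restricting a head variable to its kind is a condition of degree one. Process an acyclic body from the leaves, using group words $w$ in the components of the head values.

Inductively, an element variable is either unrestricted or equal to a word. A pair variable $(g,h)$ receives conditions of four kinds: $g=w$, $h=w$, $gh=w$ and $g=h$. Parallel atoms contribute $g=h$, $g=1$ or $h=1$. A single kind leaves each of $g,h,gh$ unrestricted or equal to a word. Two different kinds determine both components by words, because $G$ has exponent three. Further conditions become equations between words.

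So the query is a conjunction of word equations and conditions of degree one. The matrix entries of a word have degree at most two, and Lemma 7 applies.

For unrestricted queries, fix noncommuting elements $g,h$. Encode a true literal by $1$ and a false literal by $g$. A clause with encoded literals $y_1,\dots,y_n$ is true exactly when there are $x_1,\dots,x_n$ with $x_iy_i=y_ix_i$ and $x_1\cdots x_n=h$. Indeed, if all literals are false, the product commutes with $g$. If the $i$-th is true, take $x_i=h$ and all the others equal to $1$. With $h$ supplied as a head argument, these conditions reduce CNF to conjunctive queries. □

## 7 Conclusion

We have extended the hardness theorem of [10] from one database to a classification. From a simple instance, a switch implies DNF-hardness for every database. For databases with at most one prime, its absence implies a description by polynomial equations of bounded degree, and hence predictability. This settles databases with at most three constants, conservative databases and vertex-coloured undirected graphs. From an extended instance with unary descriptions, the size of obstructions settles all databases. The original cryptographic hardness already holds for Berge-acyclic queries over a triangle.

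The case left open is that of a simple instance over a database with no switch and at least two primes. Lemma 19 is the only place where the proof of Theorem 9 uses the hypothesis on primes. It also remains to determine which switches permit a reduction from all Boolean formulas, and how the boundary changes when membership queries are allowed.
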